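\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\JJ}{\mathcal J}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{\textsf{Almost Sure Convergence of FISTA:\\
A Sharp Ergodic Theorem for Nesterov Acceleration}}
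\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In April 2026, Bartz, Bauschke, Gao, and Moursi showed that FISTA converges strongly whenever the proximal gradient operator is affine. Their result is an accelerated form of the \emph{mean} ergodic theorem.

We prove the corresponding \emph{pointwise} ergodic theorem for Markovian problems, such as alternating conditional expectations, and we determine its range by an exact integral test. In particular, FISTA always converges almost surely on $L^2/(\log L)^b$ if and only if $b<2$, whereas the unaccelerated method does so on every $L^p$ with $p>1$. Such a loss is inherent in acceleration: for $1<p<2$, the supremum of the exponents $\gamma$ for which a polynomial method can combine the rate $\mathcal O(n^{-\gamma})$ with almost sure convergence on $L^p$ equals $2-\frac2\pi\arcsin(\frac2p-1)$.
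\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{subequations}\label{e:setting}
\begin{equation}
\boxed{\ (\Omega,\mathcal F,\PP)\text{ is a probability space and } X:=L^2(\PP)\text{, with norm }\|\cdot\|,\ }
\end{equation}
and that
\begin{equation}
\boxed{\ A,B\colon X\to X\text{ are monotone and symmetric sub-Markov},\quad T:=BA,\quad S:=\Fix T.\ }
\end{equation}
\end{subequations}
Here a bounded linear operator $Q$ on the $L^2$ space of a $\sigma$-finite measure is \emph{symmetric sub-Markov} if it is self-adjoint and $0\le x\le1$ implies $0\le Qx\le 1$. Such an operator acts as a positivity-preserving contraction on every $L^p$. By the mean ergodic theorem, the projector $P_S$ extends to a contraction of $L^1$ as well.

The operator $T$ is the proximal gradient operator for minimizing $f+g$, where $f(x)=\frac12\langle x,x-Ax\rangle$ and $g$ is a convex function with proximal mapping $B$; the set of minimizers is $S$. The basic instance is that of two conditional expectations $A$ and $B$, for which $T$ is the alternating projections operator. Other instances appear in Section~\ref{s:app}. Given $x_0\in L^1$, we consider
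\begin{subequations}\label{e:FISTA}
\begin{equation}
\boxed{\ y_0:=x_0,\qquad x_{n+1}:=Ty_n,\qquad y_{n+1}:=x_{n+1}+a_{n+1}(x_{n+1}-x_n),\ }
\end{equation}
where the momentum coefficients satisfy, for some \emph{damping parameter} $\alpha>0$,
\begin{equation}\label{e:alpha}
\boxed{\ a_n\ge0\quad\text{and}\quad \textstyle\sum_{n\ge1}\big|a_n-1+\frac{\alpha}{n}\big|<\infty.\ }
\end{equation}
\end{subequations}
FISTA \cite{BT}, which extends Nesterov's method \cite{Nes}, is the choice
\begin{equation}\label{e:t}
a_n=\frac{t_{n-1}-1}{t_n},\quad\text{where}\quad t_0=1,\quad t_n\ge\frac{n+2}{2},\quad t_{n+1}^2-t_{n+1}\le t_n^2 .
\end{equation}
It has $\alpha=3$ (Lemma~\ref{l:t}). The parameters of Chambolle and Dossal \cite{CD} have $\alpha>3$.

On general convex problems with a solution, FISTA converges weakly \cite{BFN,JR}, and Bauschke and Tung \cite{BTung} have recently shown that it need not converge strongly. For affine operators, the following result removed the closedness assumptions of \cite{MNPV}.

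\begin{fact}[Bartz--Bauschke--Gao--Moursi, 2026 \cite{BBGM}]\label{f:BBGM}
Consider a solvable convex problem in a Hilbert space whose proximal gradient operator is affine. Then FISTA with the parameters \eqref{e:t} converges strongly to the projection of its starting point onto the solution set.
\end{fact}

Fact~\ref{f:BBGM} accelerates von Neumann's theorem on alternating projections. Without momentum, that theorem has a classical pointwise companion.

\begin{fact}[Burkholder--Chow, 1961; Stein, 1961; Rota, 1962 \cite{BChow,Stein61,Rota}]\label{f:Rota}
If $A$ and $B$ are conditional expectations and $x_0\in L^p$ with $p>1$, then $T^nx_0\to P_Sx_0$ almost surely (a.s.).
\end{fact}

Extrapolation destroys positivity, so the FISTA iterates are no longer averages of $x_0$. Our aim is to \emph{determine exactly how much of Fact~\ref{f:Rota} survives acceleration}. For a nondecreasing function $w\colon[1,\infty[\,\to[1,\infty[$, called a \emph{weight}, set
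\[
L_w:=\Big\{x\in L^1\ \Big|\ \EE\,\frac{x^2}{w(\ln(e+|x|))}<\infty\Big\}.
\]
Theorems~\ref{t:conv} and \ref{t:div} show that
\begin{equation}\label{e:test}
x_n\to P_Sx_0\text{ a.s.\ in every setting \eqref{e:setting}, for every }x_0\in L_w
\quad\Longleftrightarrow\quad
\int_1^\infty\frac{w(R)}{R^{\alpha}}\,dR<\infty .
\end{equation}
Thus FISTA converges a.s.\ on $L^2$ and on slightly larger classes, but it may diverge on every $L^p$ with $p<2$. Theorem~\ref{t:price} shows that no other polynomial method with the rate $\mathcal O(1/n^2)$ avoids this, and it identifies how much acceleration each $L^p$ allows.

We know of no earlier pointwise theorem for \eqref{e:FISTA} in this setting, but several of our tools have classical sources. Bessel functions enter the continuous-time model of Nesterov's method in \cite{SBC}, and for special parameters the iteration polynomials are expressed through Gegenbauer polynomials in \cite{Kin}. Our $L^2$ estimate adapts the argument for spherical maximal functions in \cite{Stein76,RdF}. The use of independent copies to produce divergence goes back to \cite{SteinLim}. The main new ingredients are a splitting of the iterates (Proposition~\ref{p:split}) and a network on which that splitting is optimal at many scales at once (Proposition~\ref{p:net}).

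Section~\ref{s:aux} contains the preparatory material. The two halves of \eqref{e:test} are proved in Section~\ref{s:main}. Section~\ref{s:price} treats arbitrary polynomial methods, and Section~\ref{s:app} returns to affinely constrained minimization. For convex analysis we refer to \cite{BC}. We write $\|\cdot\|_p$ for the $L^p$ norm. Unless stated otherwise, $C$ is a positive constant that depends only on $(a_n)$ and may change from line to line.

\section{Auxiliary results}\label{s:aux}

We begin with the maximal ergodic theorem. For $0<r<1$ and $x\in L^1$, set
\[
T_r:=(1-r)\sum_{k\ge0}r^kT^k\qquad\text{and}\qquad Mx:=\sup_{0<r<1}T_r|x|.
\]

\begin{fact}[Hopf; Dunford--Schwartz]\label{f:DS}
Let $x\in L^1$ and $t>0$. Then $\PP(Mx>t)\le\|x\|_1/t$, and $T_rx\to P_Sx$ a.s.\ as $r\uparrow1$. If $x\in X$, then $\|Mx\|\le2\|x\|$.
\end{fact}
\begin{proof}
See \cite[Sections~1.6 and 1.7]{Kre} for the Ces\`aro means of $T$, of which the operators $T_r$ are averages.
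\end{proof}

\begin{lemma}\label{l:t}
The parameters \eqref{e:t} satisfy \eqref{e:alpha} with $\alpha=3$.
\end{lemma}
\begin{proof}
Write $t_n=\frac{n+2}2+\delta_n$ with $\delta_n\ge0$. Since $t_{n+1}\le\frac12+(t_n^2+\frac14)^{1/2}\le\frac12+t_n+\frac1{8t_n}$, we have $\delta_{n+1}-\delta_n\le\frac1{4(n+2)}$. Hence both $\delta_n$ and $\sum_{k\le n}|\delta_k-\delta_{k-1}|$ are $\mathcal O(\ln n)$. Now
\[
\Big|a_n-\frac{n-1}{n+2}\Big|\le\frac{2|\delta_n-\delta_{n-1}|}{n}+\frac{6\delta_n}{n^2},
\]
and summation over dyadic blocks shows that the right side is summable.
\end{proof}

We have $x_n=p_n(T)x_0$ for real polynomials $p_n$ of degree at most $n$ with $p_n(1)=1$. We denote their variable by $\lambda=1-z$. With $p_0=1$, $d_0:=0$, $a_0:=0$, and $d_n:=p_n-p_{n-1}$, the iteration reads
\begin{equation}\label{e:rec}
p_{n+1}=\lambda(p_n+a_nd_n),\qquad d_{n+1}=\lambda a_nd_n-zp_n .
\end{equation}
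Let $\JJ$ be the even entire solution of $\JJ''+\frac\alpha\tau\JJ'+\JJ=0$ with $\JJ(0)=1$. It is a positive multiple of $\tau^{-\nu}J_\nu(\tau)$, where $\nu=(\alpha-1)/2$ and $J_\nu$ is the Bessel function. Consequently, for some $c_\alpha>0$,
\begin{equation}\label{e:Bessel}
\JJ(\tau)=c_\alpha\tau^{-\alpha/2}\big(\cos(\tau-\tfrac{\alpha\pi}4)+\mathcal O(1/\tau)\big)\qquad(\tau\to\infty).
\end{equation}

\begin{lemma}\label{l:poly}
Assume \eqref{e:alpha}. Then the following hold:
\begin{enumerate}
\item For $z\in[0,1]$, we have $|p_n|\le C(1+n^2z)^{-\alpha/4}$ and $|d_{n+1}|\le C\sqrt z\,(1+n^2z)^{-\alpha/4}$.
\item If $z\downarrow0$ and $n\sqrt z\to\tau\in[0,\infty[$, then $p_n(1-z)\to\JJ(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By continuity, we may assume that $z=\sin^2\theta$ with $0<\theta<\pi/2$. Define
\[
v_0:=1,\qquad v_{n+1}:=e^{-\ii\theta}(\Real v_n+\ii a_n\Imag v_n).
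\]
Induction and \eqref{e:rec} give $\sqrt z\,p_n+\ii\sqrt\lambda\,d_n=\sqrt z\,(\cos\theta)^nv_n$. Thus $|p_n|\le|v_n|$ and $|d_{n+1}|\le C\sqrt z\,|v_n|$, and it suffices to bound $|v_n|$.

The sequence $e_k:=|a_k-1+\alpha/k|+k^{-2}$ is summable, and $|v_{k+1}|\le(1+e_k)|v_k|$. Hence $|v_n|\le C$. Now let $n>n_0:=\lceil z^{-1/2}\rceil$ and suppose that $v_n\neq0$. For $k\le n$, write $v_k=|v_k|e^{\ii\phi_k}$ and $\zeta_k:=e^{2\ii\phi_k}$. From $|v_{k+1}|^2=|v_k|^2(1-(1-a_k^2)\sin^2\phi_k)$ we get
\begin{equation}\label{e:log}
\ln|v_{k+1}|-\ln|v_k|\le-\frac{\alpha}{2k}+\frac{\alpha}{2k}\Real\zeta_k+Ce_k\qquad(1\le k<n).
\end{equation}
Moreover, $|\zeta_{k+1}-e^{-2\ii\theta}\zeta_k|\le4|1-a_k|$, so that
\[
(1-e^{-2\ii\theta})\zeta_k=\zeta_k-\zeta_{k+1}+\mathcal O(k^{-1}+e_k).
\]
Because $|1-e^{-2\ii\theta}|=2\sqrt z$, summation by parts yields $|\sum_{k=n_0}^{n-1}\zeta_k/k|\le C/(n_0\sqrt z)\le C$. Summing \eqref{e:log}, we obtain $|v_n|\le C(n_0/n)^{\alpha/2}\le C(n^2z)^{-\alpha/4}$.

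(ii): Let $u_z$ be the piecewise linear function with values $p_n(1-z)$ at the nodes $n\sqrt z$. By (i), these functions are uniformly bounded and uniformly Lipschitz. Let $u$ be a locally uniform limit along some sequence $z\downarrow0$. By \eqref{e:rec}, $d_{n+1}=a_nd_n-z(p_n+a_nd_n)$. The slopes of $u_z$ are therefore
\[
\frac{d_{n+1}}{\sqrt z}=-\sqrt z\sum_{k=0}^na_{k+1}\cdots a_n\big(p_k+\mathcal O(\sqrt z)\big).
\]
By \eqref{e:alpha}, the products $a_{k+1}\cdots a_n$ are bounded, and they equal $(k/n)^\alpha(1+o(1))$ as $k\to\infty$, uniformly in $n\ge k$. Passing to the limit gives $u(0)=1$ and $u'(\tau)=-\tau^{-\alpha}\int_0^\tau\sigma^\alpha u(\sigma)\,d\sigma$. The only continuous solution of this Volterra equation is $\JJ$, and the Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

The next lemma replaces the low frequencies of a polynomial by an operator that $M$ controls. It is essential that the cost is exponential in $R$ and not in $R^2$.

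\begin{lemma}\label{l:approx}
Let $m,N,R\ge1$ be integers, and set
\[
s:=N^2z,\qquad u:=\frac{s}{R^2+s},\qquad [p]:=\max_{z\in\mathbb C,\ |z|\le R^2/N^2}|p(1-z)|.
\]
There is a linear map $\Lambda$ from real polynomials in $\lambda$ to real polynomials in $u$ such that, with $C$ depending only on $m$,
\begin{enumerate}
\item $|p-\Lambda p|\le Cu^m|p|+Ce^{-5R}u(1-u)^m[p]$ for $\lambda\in[0,1]$;
\item $|(\Lambda p)(T)x|\le e^{CR}[p]\,Mx$ for $x\in L^1$.
\end{enumerate}
\end{lemma}
\begin{proof}
As a function of $u$, the polynomial $p$ is holomorphic for $|u|<1$ and bounded by $[p]$ for $|u|\le\frac12$. Its $k$th Taylor coefficient is thus at most $2^k[p]$ in modulus. Its Taylor polynomial $\Pi p$ of degree $8R$ satisfies
\begin{equation}\label{e:Taylor}
|p-\Pi p|\le4ue^{-5R}[p]\quad(0\le u\le\tfrac14),\qquad|\Pi p|\le2e^{6R}[p]\quad(0\le u\le1).
\end{equation}
Put
\[
b(u):=(1-u)\sum_{k\le44R}\binom{352R}{k}u^k(1-u)^{352R-k},\qquad\chi:=1-(1-b^m)^m,\qquad\Lambda p:=\chi\,\Pi p.
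\]

(i): On $[0,1]$ we have $0\le b\le1$, and Markov's inequality for the binomial distribution gives $1-b\le9u$. For $u\ge\frac14$, Hoeffding's inequality gives $b\le(1-u)e^{-11R}$. Hence $0\le\chi\le1$ and $1-\chi\le(9mu)^m$ on $[0,1]$, while $\chi\le me^{-11R}(1-u)^m$ on $[\frac14,1]$. Now use \eqref{e:Taylor}, with $|p-\Lambda p|\le(1-\chi)|p|+|p-\Pi p|$ if $u\le\frac14$, and with $|p-\Lambda p|\le|p|+\chi|\Pi p|$ otherwise.

(ii): Assign to a polynomial $\sum_kc_k(1-u)^k$ the submultiplicative norm $\sum_k2^k|c_k|$. The norms of $u$, $\Pi p$, and $b$ are at most $3$, $6^{8R+1}[p]$, and $2\cdot5^{352R}$. Thus $\Lambda p$ has norm at most $e^{CR}[p]$, and its coefficient $c_0$ vanishes because $\chi(1)=0$.

Next, $1-u=(1-r)/(1-r\lambda)$ with $r=N^2/(R^2+N^2)$. So it remains to show that $T_r^k|x|\le2^kMx$ for $k\ge1$. Let $r':=(1+r)/2$. Comparing the coefficients of the powers of $T$ shows that $T_r\le2T_{r'}$ and $T_rT_{r'}\le2T_{r'}$ on nonnegative functions. Hence $T_r^k|x|\le2^kT_{r'}|x|\le 2^kMx$.
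\end{proof}

Our counterexamples will be assembled from a sequence of increasingly bad examples.

\begin{lemma}\label{l:glue}
Let $(q_n)$ be any sequence of real polynomials. For $k\ge1$, let $(\Gamma_k,\mu_k)$ be a $\sigma$-finite standard Borel measure space, let $Q_k$ be symmetric sub-Markov on $L^2(\mu_k)$, and let $H_k\in L^2(\mu_k)$ satisfy
\begin{equation}\label{e:bad}
\mu_k\Big\{\sup_n\big|q_n\big(\tfrac12(\Id+Q_k)\big)H_k\big|>k\Big\}>\tfrac12 .
\end{equation}
Then some probability space carries conditional expectations $A,B$ and an independent family of points $\omega_{k,i}\in\Gamma_k\cup\{*\}$ and symmetric signs $\varepsilon_{k,i}$, where $k\ge1$ and $1\le i\le N_k<\infty$, with the following properties. (All functions are extended by $0$ at $*$.)
\begin{enumerate}
\item $\sum_i\PP(\omega_{k,i}\in D)\le\mu_k(D)$ for every measurable $D\subseteq\Gamma_k$.
\item If $x_0:=\sum_k\sum_i\varepsilon_{k,i}H_k(\omega_{k,i})$ converges in $L^1$, then $\sup_n|q_n(BA)x_0|=\infty$ a.s.
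\end{enumerate}
\end{lemma}
\begin{proof}
If sets $K$ of finite measure increase to $\Gamma_k$, then $\one_KQ_k\one_K\to Q_k$ strongly. So \eqref{e:bad} persists when $\mu_k$, $Q_k$, and $H_k$ are restricted to a suitable $K$. We make this restriction and add an atom $*$, on which $Q_k$ vanishes, so that the total mass is an integer $N_k$. The operator $Q_k$ is given by a subprobability kernel.

Let $Z=(\omega,\varepsilon)$, where $\omega$ has law $\mu_k/N_k$ and $\varepsilon$ is an independent sign. Obtain $Z'$ from $Z$ by moving $\omega$ according to the kernel and keeping $\varepsilon$; with the remaining probability, keep $\omega$ and draw a new sign. Since $Q_k$ is self-adjoint, $(Z,Z')$ and $(Z',Z)$ have the same law. Take $N_k$ copies $(Z_{k,i},Z'_{k,i})$ of this pair, independently for all $k$ and $i$. Then (i) holds.

Let $B$ be the conditional expectation given all $Z_{k,i}$, and let $A$ be the conditional expectation given all unordered pairs $\{Z_{k,i},Z'_{k,i}\}$. The operator $A$ maps $\phi(Z_{k,i})$ to $\frac12(\phi(Z_{k,i})+\phi(Z_{k,i}'))$. Therefore
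\[
BA\big(\varepsilon_{k,i}h(\omega_{k,i})\big)=\varepsilon_{k,i}\,\tfrac12(h+Q_kh)(\omega_{k,i})\qquad(h\in L^2(\mu_k)).
\]
Under the assumption in (ii), it follows that $q_n(BA)x_0=\sum_k\sum_i\varepsilon_{k,i}H_{k,n}(\omega_{k,i})$ in $L^1$, where $H_{k,n}:=q_n(\frac12(\Id+Q_k))H_k$.

We now work on the space of the variables $Z_{k,i}$. Let $E_k$ be the event that $\sup_n|H_{k,n}(\omega_{k,i})|>k$ for some $i$. By \eqref{e:bad}, $\PP(E_k)\ge1-e^{-1/2}$. Let $\Theta_k$ reverse the sign $\varepsilon_{k,i}$ for the first such $i$, and let it be the identity outside $E_k$. This map preserves the measure and changes only the $k$th block of variables.

Fix $t>0$ and set $F:=\{\sup_n|q_n(BA)x_0|\le t\}$. If $k>t$, then $F\cap\Theta_k^{-1}F\cap E_k$ is a null set, because on $E_k$ the reversal changes some $q_n(BA)x_0$ by more than $2k$. On the other hand, approximating $F$ by events that depend on finitely many blocks shows that
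\[
\PP(F\cap\Theta_k^{-1}F\cap E_k)-\PP(F)\PP(E_k)\to0.
\]
Hence $\PP(F)=0$.
\end{proof}

\section{Main Results: Convergence and Divergence}\label{s:main}

We first split the maximal function of the iterates into a part governed by the ergodic theorem and a part that is small in $X$.

\begin{proposition}\label{p:split}
Assume \eqref{e:setting} and \eqref{e:alpha} with $\alpha>1$. For every $x\in X$ and every integer $R\ge1$, there exists a nonnegative $G\in X$ such that
\[
\sup_{n\ge1}|Tp_n(T)x|\le e^{CR}M(Tx)+G\qquad\text{and}\qquad\|G\|\le CR^{(1-\alpha)/2}\|x\|.
\]
\end{proposition}
\begin{proof}
The operator $W:=A^{1/2}BA^{1/2}$ is self-adjoint with spectrum in $[0,1]$. For every $\phi$ that is holomorphic near the closed unit disc, its power series gives
\begin{equation}\label{e:W}
T\phi(T)=BA^{1/2}\phi(W)A^{1/2}.
\end{equation}

Let $N$ be a power of $2$, and apply Lemma~\ref{l:approx} with $m:=\lceil\alpha\rceil$. By Bernstein's growth estimate, a polynomial $p$ of degree at most $D$ satisfies
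\[
|p(1-z)|\le e^{2D\sqrt{|z|}}\max_{[0,1]}|p|\qquad(z\in\mathbb C).
\]
We apply this to $p_n$ and to the polynomial $d_n^2/z$, both of which are bounded on $[0,1]$ by Lemma~\ref{l:poly}(i). For $n\le2N$, we obtain $[p_n]\le Ce^{4R}$ and $[d_n]\le CRe^{4R}/N$.

Set $r_n:=p_n-\Lambda p_n$ for $N\le n\le2N$. Lemmas~\ref{l:poly}(i) and \ref{l:approx}(i) and the linearity of $\Lambda$ show that, on $[0,1]$ and with $s=N^2z$,
\begin{equation}\label{e:r}
|r_n|\le C\eta(s)\quad(N\le n\le 2N),\qquad|r_{n+1}-r_n|\le\frac CN(1+\sqrt s)\,\eta(s)\quad(N\le n<2N),
\end{equation}
where
\[
\eta(s):=\min\{1,s/R^2\}^m(1+s)^{-\alpha/4}+R^{2m+1}e^{-R}\min\{s,s^{-m}\}.
\]

For $j\in\mathbb Z$, let $E_{N,j}$ be the spectral projector of $W$ for the set $\{4^j\le N^2(1-\lambda)<4^{j+1}\}$. On this set, $\eta(s)\le C\eta(4^j)$. Put
\[
h_n:=BA^{1/2}r_n(W)E_{N,j}A^{1/2}x\qquad\text{and}\qquad G_{N,j}:=\max_{N\le n\le2N}|h_n|.
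\]
Pointwise, $G_{N,j}^2\le h_N^2+\sum_{n=N}^{2N-1}|h_{n+1}-h_n|\,|h_{n+1}+h_n|$. The Cauchy--Schwarz inequality and \eqref{e:r} thus yield
\[
\|G_{N,j}\|^2\le C(1+2^j)\,\eta(4^j)^2\,\|E_{N,j}A^{1/2}x\|^2.
\]
For fixed $j$, the projectors $E_{N,j}$ with $N=1,2,4,\dots$ are mutually orthogonal. Hence $G:=\sum_j(\sum_NG_{N,j}^2)^{1/2}$ satisfies
\[
\|G\|\le C\|x\|\sum_{j\in\mathbb Z}(1+2^j)^{1/2}\eta(4^j)\le CR^{(1-\alpha)/2}\|x\|.
\]
In the last step we used $\alpha>1$ for $2^j>R$, and $m\ge\alpha$ for $2^j\le R$.

Finally, $r_n$ vanishes at $\lambda=1$, so \eqref{e:W} gives $|Tr_n(T)x|\le G$. Lemma~\ref{l:approx}(ii) bounds the remaining term $(\Lambda p_n)(T)Tx$.
\end{proof}

\begin{theorem}[Convergence]\label{t:conv}
Assume \eqref{e:setting} and \eqref{e:FISTA}, and let $w$ be a weight with $\int_1^\infty w(R)R^{-\alpha}dR<\infty$. Then, for every $x_0\in L_w$,
\[
x_n\to P_Sx_0\quad\text{and}\quad y_n\to P_Sx_0\quad\text{almost surely.}
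\]
If $x_0\in X$, then also
\begin{equation}\label{e:max}
\big\|\sup_n|x_n|\big\|\le C\|x_0\|.
\end{equation}
\end{theorem}
\begin{proof}
Since $w\ge1$, the hypothesis forces $\alpha>1$. Because
\begin{equation}\label{e:Tx}
x_{n+1}=Tx_n+a_n(Tx_n-Tx_{n-1})
\end{equation}
and $(a_n)$ is bounded, both convergence statements follow once $Tx_n\to P_Sx_0$ a.s.

\textbf{Step 1: $x_0\in X$.}
Proposition~\ref{p:split} with $R=1$, Fact~\ref{f:DS}, and \eqref{e:Tx} give \eqref{e:max}. Consequently, the starting points for which $x_n\to P_Sx_0$ a.s.\ form a closed linear subspace of $X$. This subspace contains $S$. If $x_0=(\Id-T)v$ with $v\in X$, then \eqref{e:W} and Lemma~\ref{l:poly}(i) give
\[
\|Tx_n\|\le\|v\|\max_{0\le z\le1}z|p_n(1-z)|\le Cn^{-\min\{2,\alpha/2\}}\|v\|.
\]
This is square summable, so $Tx_n\to0=P_Sx_0$ a.s. Since $S+\operatorname{ran}(\Id-T)$ is dense in $X$, we have $x_n\to P_Sx_0$ a.s.\ for all $x_0\in X$. Applying this to $Tx_0$ shows that $Tx_n\to P_Sx_0$ a.s.\ as well.

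\textbf{Step 2: $x_0\in L_w$.}
Let $C_0$ be the constant of Proposition~\ref{p:split}, and set $c:=C_0+1$. For $k\ge1$, let $x^{(k)}$ equal $x_0$ on the set
\[
\{c2^k<\ln(e+|x_0|)\le c2^{k+1}\}
\]
and vanish elsewhere. The remainder $x^{(0)}:=x_0-\sum_{k\ge1}x^{(k)}$ is bounded. With $w_k:=w(c2^{k+1})$, our assumptions imply
\[
\sum_k\|x^{(k)}\|^2/w_k<\infty\qquad\text{and}\qquad\sum_k2^{k(1-\alpha)}w_k<\infty.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:l1}
\sum_k2^{k(1-\alpha)/2}\|x^{(k)}\|<\infty.
\end{equation}

Apply Proposition~\ref{p:split} to $x^{(k)}$ with $R=2^k$, and call the resulting function $G_k$. By \eqref{e:l1}, $\sum_kG_k<\infty$ a.s. Moreover, $\|x^{(k)}\|_1\le2e^{-c2^k}\|x^{(k)}\|^2=\mathcal O(2^{k\alpha}e^{-c2^k})$ for $k\ge 1$. Fact~\ref{f:DS} therefore gives
\[
\PP\big(e^{C_02^k}M(Tx^{(k)})>2^{-k}\big)=\mathcal O\big(2^{k(\alpha+1)}e^{-2^k}\big).
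\]
By the Borel--Cantelli lemma, $\sum_k\sup_n|Tp_n(T)x^{(k)}|<\infty$ a.s. We may thus pass to the limit term by term in $Tx_n=\sum_kTp_n(T)x^{(k)}$. By Step~1, the limit is $\sum_kP_Sx^{(k)}=P_Sx_0$.
\end{proof}

For the converse, Lemma~\ref{l:poly}(ii) suggests viewing the iterates as damped waves. We attach exponentially thin branches to the endpoint of a half-line. The $j$th branch is coupled effectively only at frequencies of order
\[
R_j:=4^j .
\]
Waves started on tiny sets in different branches then reach the half-line together, and their amplitudes add up.

\begin{proposition}\label{p:net}
There exist $j_0\ge1$ and $C$, depending only on $\alpha>0$, with the following property. For every finite set $I$ of integers $j\ge j_0$, there are a $\sigma$-finite standard Borel measure space $(\Gamma,\mu)$, a self-adjoint operator $L\ge0$ on $L^2(\mu)$, disjoint sets $D_j\subseteq\Gamma$, and real functions $h_j\in L^2(\mu)$, for $j\in I$, such that:
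\begin{enumerate}
\item $e^{-tL}$ is symmetric sub-Markov for every $t>0$;
\item $\mu(D_j)\le e^{-R_j}$, \ $\|h_j\one_{D_j}\|_2^2\le CR_j^{\alpha-1}$, \ and \ $\|h_j\one_{\Gamma\setminus D_j}\|_2\le C2^{-j}$;
\item $\Gamma$ contains a copy of $[0,1]$ with Lebesgue measure such that each $(\JJ(t\sqrt L)h_j)(r)$ is continuous in $(t,r)\in[1,2]\times[0,1]$ and is at least $1$ when $t=1+r$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{Step 1: The network.}
Let $\Gamma$ be the disjoint union of copies of $[0,\infty[$ indexed by $\{0\}\cup I$. Copy $0$ carries Lebesgue measure, and copy $l\in I$ carries $e^{-2R_lr}dr$. Let $D_j$ be the part $r\ge\frac12$ of copy $j$, so that $\mu(D_j)\le e^{-R_j}$. For a function $u$ on $\Gamma$ with components $u_l$, set
\[
\mathcal E(u):=\int_0^\infty|u_0'|^2dr+\sum_{l\in I}\Big(\int_0^\infty|u_l'|^2e^{-2R_lr}dr+R_l|u_l(0)-u_0(0)|^2\Big).
\]
The domain consists of the locally absolutely continuous $u\in L^2(\mu)$ with $\mathcal E(u)<\infty$. This form is densely defined and closed, and truncating a real $u$ to $[0,1]$ does not increase it. The associated operator $L$ therefore satisfies (i); see \cite[Theorem~1.4.1]{FOT}.

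We pass to the variables $v_0:=u_0$ and $v_l:=e^{-R_lr}u_l$, in which the norm is that of Lebesgue measure. Suppose that the $v_l$ are smooth and rapidly decreasing together with their derivatives, and that
\begin{equation}\label{e:bc}
v_l'(0)=-R_lv_0(0)\quad(l\in I),\qquad v_0'(0)=\sum_{l\in I}R_l\big(v_0(0)-v_l(0)\big).
\end{equation}
Integration by parts shows that $v$ then lies in the domain of $L$, and that $Lv$ has the components $-v_0''$ and $-v_l''+R_l^2v_l$.

\textbf{Step 2: Generalized eigenfunctions.}
Fix $j\in I$, write $R:=R_j$ and $\rho_l:=R_l/R$, and let $\sigma\in[2,3]$. Set
\[
\kappa_l:=\sqrt{\rho_l^2-\sigma^2}\quad(l>j),\qquad\kappa_l:=\ii\sqrt{\sigma^2-\rho_l^2}\quad(l<j),\qquad k:=\sqrt{\sigma^2-1}.
\]
Define $v^\sigma$ by
\[
v^\sigma_0(r):=e^{-\ii R\sigma r},\qquad v^\sigma_l(r):=\frac{\rho_l}{\kappa_l}e^{-R\kappa_lr}\quad(l\in I\setminus\{j\}),\qquad v^\sigma_j(r):=b\cos(Rkr)-\frac{\sin(Rkr)}k,
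\]
where
\[
b:=1+\ii\sigma+\sum_{l\in I\setminus\{j\}}\rho_l\Big(1-\frac{\rho_l}{\kappa_l}\Big).
\]
Then $v^\sigma$ satisfies \eqref{e:bc} and the differential equations for the eigenvalue $R^2\sigma^2$. The $l$th term in $b$, and each of its $\sigma$-derivatives, is $\mathcal O(4^{-|l-j|})$. Hence $b$, $1/k$, and $\rho_l/\kappa_l$ have all their $\sigma$-derivatives bounded independently of $j$, $l$, and $I$.

\textbf{Step 3: Wave packets.}
For a smooth function $\phi$ supported in $[2,3]$, put
\[
V[\phi]:=\int_2^3\phi(\sigma)e^{-\ii R\sigma}v^\sigma\,d\sigma.
\]
Let $K\ge1$ be an integer. We integrate by parts $K$ times in $\sigma$. The implied constants below depend only on $K$ and on the $C^K$ norm of $\phi$.
\begin{itemize}
\item On copy $0$, on the copies $l<j$, and for the term $e^{-\ii Rkr}$ on copy $j$, the phase is $-R(\sigma+r\sqrt{\sigma^2-\rho^2})$ with $0\le\rho\le1$. Its derivative has modulus at least $R(1+r)$, and its higher derivatives are $\mathcal O(Rr)$. The contribution is $\mathcal O(R^{-K}(1+r)^{-K})$.
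\item On a copy $l>j$, we have $R\kappa_l\ge0.6R_l$. The $\sigma$-derivatives of $v_l^\sigma(r)$ are thus $\mathcal O(e^{-R_lr/2})$, and the contribution is $\mathcal O(R^{-K}e^{-R_lr/2})$.
\item For the term $e^{\ii Rkr}$ on copy $j$, the phase is $-R(\sigma-rk)$. If $r\le\frac12$, its derivative has modulus at least $R/3$, and the contribution is $\mathcal O(R^{-K})$.
\end{itemize}
On copy $j$, we may also take $k$ as the variable of integration and apply Plancherel's theorem. Altogether,
\begin{equation}\label{e:packet}
\|V[\phi]\one_{D_j}\|_2=\mathcal O(R^{-1/2})\qquad\text{and}\qquad\|V[\phi]\one_{\Gamma\setminus D_j}\|_2=\mathcal O(jR^{-K}).
\end{equation}

All components of $V[\phi]$ and their derivatives decrease rapidly, so Step~1 gives $LV[\phi]=V[R^2\sigma^2\phi]$. By \eqref{e:packet}, the map $\phi\mapsto V[\phi]$ is continuous from $C^1$ to $L^2$, and $\|L^nV[\phi]\|_2$ grows at most exponentially in $n$. Summing the power series of the even entire function $\JJ$, we get
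\begin{equation}\label{e:mult}
\JJ(t\sqrt L)V[\phi]=V[\JJ(tR\sigma)\phi].
\end{equation}

\textbf{Step 4: Conclusion.}
Fix $\phi\ge0$ such that $\frac12c_\alpha\int\phi(\sigma)(2\sigma)^{-\alpha/2}d\sigma=2$. Let $h_j$ be the function that is given, in the variables of Step~1, by
\[
R^{\alpha/2}\Real\big(e^{\ii\alpha\pi/4}V[\phi]\big).
\]
Then (ii) follows from \eqref{e:packet} with $K\ge\alpha/2+1$. On copy $0$, formula \eqref{e:mult} reads
\[
(\JJ(t\sqrt L)h_j)(r)=R^{\alpha/2}\int_2^3\phi(\sigma)\cos\big(R\sigma(1+r)-\tfrac{\alpha\pi}4\big)\JJ(tR\sigma)\,d\sigma,
\]
which is continuous in $(t,r)$. For $t=1+r\in[1,2]$, the expansion \eqref{e:Bessel} and one integration by parts show that it equals
\[
\tfrac12c_\alpha\int_2^3\phi(\sigma)(t\sigma)^{-\alpha/2}d\sigma+\mathcal O(1/R)\ \ge\ 2-\mathcal O(1/R).
\]
This proves (iii) when $j_0$ is large enough.
\end{proof}

\begin{theorem}[Divergence]\label{t:div}
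Assume \eqref{e:alpha}, and let $w$ be a weight with $\int_1^\infty w(R)R^{-\alpha}dR=\infty$. Then there exist a probability space, two conditional expectations $A$ and $B$, and a starting point $x_0\in L_w\cap\bigcap_{p<2}L^p$ such that the sequence generated by \eqref{e:FISTA} satisfies
\[
\sup_n|x_n|=\infty\quad\text{almost surely.}
\]
\end{theorem}
\begin{proof}
For $j\ge j_0$, set $w_j:=w(R_j/4)$ and $m_j:=\min\{1,w_jR_j^{1-\alpha}\}$. The hypothesis gives $\sum_jm_j=\infty$. By the Abel--Dini theorem, the numbers $c_j:=m_j/(m_{j_0}+\dots+m_j)\le1$ satisfy
\begin{equation}\label{e:c}
\sum_jc_j=\infty\qquad\text{and}\qquad\sum_j\frac{c_j^2R_j^{\alpha-1}}{w_j}\le\sum_j\frac{c_j^2}{m_j}<\infty.
\end{equation}
Partition $\{j_0,j_0+1,\dots\}$ into consecutive finite intervals $I_k$ with $\sum_{j\in I_k}c_j\ge k+2$. Apply Proposition~\ref{p:net} to each $I_k$ to obtain $(\Gamma_k,\mu_k)$, $L_k$, and $(D_j,h_j)_{j\in I_k}$. Put $H_k:=\sum_{j\in I_k}c_jh_j$.

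\textbf{Claim 1:} For small $\delta>0$, condition \eqref{e:bad} holds with $q_n=p_n$ and $Q_k=e^{-2\delta L_k}$.

By Proposition~\ref{p:net}(iii) and uniform continuity, there is a finite set of times $t$ over which the maximum of $\JJ(t\sqrt{L_k})H_k$ is at least $k+1$ on a set of measure $1$. For each of these times, Lemma~\ref{l:poly}, the spectral theorem, and dominated convergence give
\[
p_{\lfloor t/\sqrt\delta\rfloor}\big(\tfrac12(\Id+e^{-2\delta L_k})\big)H_k\to\JJ(t\sqrt{L_k})H_k\quad\text{in }L^2(\mu_k)\text{ as }\delta\downarrow0.
\]
This proves Claim~1, and so Lemma~\ref{l:glue} applies.

\textbf{Claim 2:} The series in Lemma~\ref{l:glue}(ii) converges in $L^p$ for $1\le p<2$, and its sum $x_0$ lies in $L_w$.

Split each $h_j$ into its parts on and off $D_j$. Accordingly, write $x_0=\xi+\sum_j\xi_j$, where
\[
\xi_j:=c_j\sum_i\varepsilon_{k,i}(h_j\one_{D_j})(\omega_{k,i})\qquad(j\in I_k).
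\]
The independence of the signs, Lemma~\ref{l:glue}(i), and Proposition~\ref{p:net}(ii) show that the series for $\xi$ converges in $X$ and that $\|\xi_j\|^2\le Cc_j^2R_j^{\alpha-1}$. The variable $\xi_j$ vanishes outside the event $F_j$ that some $\omega_{k,i}$ lies in $D_j$, and $\PP(F_j)\le e^{-R_j}$. H\"older's inequality now gives $\sum_j\|\xi_j\|_p<\infty$ for $1\le p<2$.

Almost surely, only finitely many $F_j$ occur. Let $J$ be the largest such index, with $J:=0$ if there is none. On $\{J=0\}$ we have $x_0=\xi$. On $\{J=j\}$ with $j\ge j_0$, we distinguish whether or not $|x_0|\le e^{R_j/4}$ and find
\[
\frac{x_0^2}{w(\ln(e+|x_0|))}\le e^{R_j/2}+2\xi^2+\frac2{w_j}\Big(\sum_{l\le j}\xi_l\Big)^2.
\]
Given the points $\omega_{k,i}$, the index $J$ is determined, and the variables $\xi_l$ are orthogonal because they involve disjoint sets of signs. Since $(w_j)$ is nondecreasing, we conclude from \eqref{e:c} that
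\[
\EE\,\frac{x_0^2}{w(\ln(e+|x_0|))}\le\sum_je^{-R_j/2}+2\|\xi\|^2+2\sum_l\frac{\|\xi_l\|^2}{w_l}<\infty .
\]
This proves Claim~2, and Lemma~\ref{l:glue}(ii) finishes the proof.
\end{proof}

\begin{corollary}\label{c:log}
Let $b\ge0$. The iteration \eqref{e:FISTA} converges a.s.\ in every setting \eqref{e:setting} and for every $x_0$ with $\EE\big[x_0^2/\ln^b(e+|x_0|)\big]<\infty$ if and only if $b<\alpha-1$. In particular:
\begin{enumerate}
\item for FISTA with the parameters \eqref{e:t}, the condition is $b<2$;
\item on $L^2$, the condition is $\alpha>1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $w(R)=R^b$ in Theorems~\ref{t:conv} and \ref{t:div}, and recall Lemma~\ref{l:t}.
\end{proof}

\begin{remark}[comparison with strong convergence]
For $x_0\in X$, Theorem~\ref{t:conv} implies the strong convergence in Fact~\ref{f:BBGM} for the operators \eqref{e:setting}, by \eqref{e:max} and dominated convergence. The pointwise statement is strictly more demanding. Indeed, Lemma~\ref{l:poly}(i), \eqref{e:W}, and \eqref{e:Tx} give strong convergence for every $\alpha>0$. Yet for $0<\alpha\le1$, Theorem~\ref{t:div} with $w\equiv1$ produces such a strongly convergent sequence that is unbounded at almost every point.
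\end{remark}

\section{The Price of Acceleration in \texorpdfstring{$L^p$}{Lp}}\label{s:price}

Could a different accelerated method retain the full range of Fact~\ref{f:Rota}? A \emph{polynomial method} is a sequence of real polynomials $q_n$ with $\deg q_n\le n$ and $q_n(1)=1$. Its iterates are $q_n(T)x_0$. This notion covers all schemes that form affine combinations with predetermined coefficients, with arbitrary memory, relaxation, and scheduled restarts. The method has \emph{order $\gamma$} if
\[
\max_{0\le z\le1}z\,q_n(1-z)^2=\mathcal O(n^{-\gamma}).
\]
By the spectral theorem, this means that its objective gap is $\mathcal O(n^{-\gamma})\,d_S^2(x_0)$, uniformly over all solvable unconstrained $1$-smooth convex quadratic problems. The gradient method has order $1$, and FISTA has order $2$.

In this section $1<p<2$, constants may depend on $p$ and on the method, and
\[
\theta_p:=\arcsin\Big(\frac2p-1\Big),\qquad\gamma_p:=2-\frac{2\theta_p}\pi,\qquad\Sigma(\theta,\rho):=\{z\in\mathbb C\mid|\arg z|\le\theta,\ |z|\le\rho\}.
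\]
The positive part of our theorem relies on the following multiplier theorem.

\begin{fact}[Carbonaro--Dragi\v{c}evi\'c, 2017 \cite{CarD}]\label{f:CarD}
Let $L\ge0$ be self-adjoint on $L^2$, suppose that $e^{-tL}$ is a contraction on $L^1$ and $L^\infty$ for every $t>0$, and let $\theta_p<\theta<\pi/2$. Then
\[
\|\phi(L)\|_{p\to p}\le C\big(|\phi(0)|+\sup_{|\arg z|<\theta}|\phi(z)|\big)
\]
for every $\phi$ that is defined at $0$ and is bounded and holomorphic on the open sector $|\arg z|<\theta$.
\end{fact}

\begin{theorem}[Rate versus integrability]\label{t:price}
Let $1<p<2$.
\begin{enumerate}
\item If $\gamma>\gamma_p$, then for every polynomial method of order $\gamma$ there exist conditional expectations $A,B$ and $x_0\in L^p$ such that $\sup_n|q_n(T)x_0|=\infty$ a.s.
\item If $1<\gamma<\gamma_p$, then there is a polynomial method of order $\gamma$ such that $q_n(T)x_0\to P_Sx_0$ a.s.\ for all conditional expectations $A,B$ and all $x_0\in L^p$.
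\end{enumerate}
\end{theorem}
\begin{proof}
(i): Suppose that a method of order $\gamma$ admits no such example. We show that $\gamma\le\gamma_p$.

\textbf{Claim 1:} The operators $q_n(\frac12(\Id+Q))$ are of weak type $(p,p)$, uniformly in $n$ and in the symmetric sub-Markov operator $Q$ on a $\sigma$-finite standard Borel measure space.

Otherwise, after rescaling functions and measures, we find $Q_k$ and $H_k\in L^2\cap L^p$ that satisfy \eqref{e:bad} and $\|H_k\|_p^p\le2^{-k}$. In Lemma~\ref{l:glue}, Jensen's inequality with respect to the signs gives, for $k$ ranging over any finite set,
\[
\EE\Big|\sum_{k,i}\varepsilon_{k,i}H_k(\omega_{k,i})\Big|^p\le\EE\Big(\sum_{k,i}H_k(\omega_{k,i})^2\Big)^{p/2}\le\sum_k\|H_k\|_p^p.
\]
So the series converges in $L^p$, and Lemma~\ref{l:glue}(ii) yields an example, contrary to our assumption.

\textbf{Claim 2:} For $0<\theta<\theta_p$, there is $\rho>0$ such that $|q_n(1-z)|\le C$ on $\Sigma(\theta,\rho)$ for all $n$.

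Applied to two-point spaces, Claim~1 shows that the $q_n$ are uniformly bounded on $[0,1]$. The operators in Claim~1 are thus uniformly bounded on $L^2$. Choose $s\in\,]p,2[$ with $\theta_s>\theta$. By Marcinkiewicz interpolation, they are uniformly bounded on $L^s$.

For $a>0$, give the point $l\in\mathbb Z$ the mass $e^{2al}$, and consider the symmetric sub-Markov operator
\[
Qh(l):=\frac{e^ah(l+1)+e^{-a}h(l-1)}{2\cosh a}.
\]
Test the $L^s$ bound on the restrictions of $l\mapsto e^{-(2a/s+\ii t)l}$ to intervals of growing length. We obtain $|q_n(1-z)|\le C$ on the ellipse
\[
z=\frac12-\frac{\cosh(a\sin\theta_s+\ii t)}{2\cosh a}\qquad(t\in\mathbb R),
\]
and hence inside it, with $C$ independent of $a$ and $n$. For $t=\pm a\cos\theta_s$ and $a\downarrow0$, these points are $\frac12a^2\cos\theta_s\,e^{\mp\ii\theta_s}+\mathcal O(a^4)$. The vertical segments joining them cover $\Sigma(\theta,\rho)\setminus\{0\}$ when $\rho$ is small. This proves Claim~2.

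\textbf{Claim 3:} For $0<\theta<\theta_p$, we have $\gamma\le\kappa:=2-2\theta/\pi$.

We use a Markov-type estimate at a corner, as in Szeg\H{o} \cite{Sze}. On $\Real\zeta\ge0$, let $\psi(\zeta):=\rho\zeta^\kappa/(\zeta^\kappa-1)$. Its only pole is simple and lies at $1$. On the imaginary axis, $\psi$ takes the value $0$ or values $\rho/(1+re^{\pm\ii\theta})$ with $r>0$, all of which lie in $\Sigma(\theta,\rho)$. The maximum principle and Claim~2 give
\[
|q_n(1-\psi(\zeta))|\le C\,\Big|\frac{\zeta+1}{\zeta-1}\Big|^n.
\]
Let $0<|z|\le r_n:=\frac\rho2(2n)^{-\kappa}$, and put $\omega:=z/(z-\rho)$. If $|\arg\omega|\le\pi-\theta$, then $z=\psi(\zeta)$ with $\zeta=\omega^{1/\kappa}$ and $|\zeta|\le1/(2n)$. Otherwise, $z=\rho/(1-1/\omega)\in\Sigma(\theta,\rho)$. In both cases, $|q_n(1-z)|\le3C$.

Since $q_n(1)=1$, the Schwarz lemma gives $q_n(1-z)\ge\frac12$ at $z=r_n/(6C+2)$. Hence $n^{-\kappa}=\mathcal O(n^{-\gamma})$, which proves Claim~3. Letting $\theta\uparrow\theta_p$, we obtain $\gamma\le\gamma_p$.

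(ii): Choose $\theta_p<\theta'<\theta''<\pi-\gamma\pi/2$, and set $\Sigma:=\Sigma(\theta'',4)$. For sufficiently small $\tau>0$, there is $c>0$ such that
\begin{equation}\label{e:denom}
|(1-\zeta)^\gamma+\tau z\zeta|\ge c\big(|1-\zeta|^\gamma+|z|\big)\qquad(|\zeta|<1,\ z\in\Sigma).
\end{equation}
Indeed, for $\zeta$ near $1$ the angle between the two summands stays away from $\pi$, and for the remaining $\zeta$ the first summand dominates. Define polynomials $f_N$ of degree at most $N$, with $f_N(0)=1$, by
\[
\sum_{N\ge0}\binom{N+3}3f_N(z)\zeta^N=\frac{(1-\zeta)^{\gamma-4}}{(1-\zeta)^\gamma+\tau z\zeta}.
\]
On the circle $|\zeta|=N/(N+1)$, the integral of $|1-\zeta|^{-b}$ is $\mathcal O(N^{b-1})$ when $b>1$. We apply Cauchy's formula to the generating function, and to its difference with $(1-\zeta)^{-4}$. By \eqref{e:denom}, with $b=4-\gamma$ and $b=4+\gamma$ respectively,
\begin{equation}\label{e:fN}
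|f_N(z)|\le\frac C{N^\gamma|z|}\qquad\text{and}\qquad|f_N(z)-1|\le CN^\gamma|z|\qquad(z\in\Sigma,\ N\ge1).
\end{equation}
Set $q_0:=q_1:=1$. For $n\ge2$, set $q_n(\lambda):=\lambda f_N(1-\lambda)$, where $N$ is the largest power of $2$ not exceeding $n-1$. By \eqref{e:fN}, this method has order $\gamma$.

Let $L:=\Id-BAB$. This operator satisfies the assumptions of Fact~\ref{f:CarD}, and $\|L\|_{p\to p}\le2$. We claim that
\begin{equation}\label{e:calc}
\|\phi(L)\|_{p\to p}\le C\max_\Sigma|\phi|\qquad\text{for every $\phi$ holomorphic near $\Sigma$.}
\end{equation}
To see this, split the Cauchy integral of $\phi$ over $\partial\Sigma$ as $\phi_1+\phi_2$, where $\phi_1$ comes from the part of $\partial\Sigma$ in $|z|\le3$. The function $\phi_2$ is holomorphic and bounded by $C\max_\Sigma|\phi|$ on $|z|\le\frac52$, so its power series controls $\phi_2(L)$. The function $\phi_1$ obeys the same bound on the sector $|\arg z|<\theta'$: directly for $|z|\ge\frac52$, and through $\phi_1=\phi-\phi_2$ for $|z|\le\frac52$. Fact~\ref{f:CarD} now yields \eqref{e:calc}.

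Put $\psi_N(z):=f_N(z)-(1+N^\gamma z)^{-1}$. By \eqref{e:fN}, $|\psi_N(z)|\le C\min\{N^\gamma|z|,(N^\gamma|z|)^{-1}\}$ on $\Sigma$. All finite sums $\sum_N\pm\psi_N$ over powers of $2$ are therefore uniformly bounded on $\Sigma$. By \eqref{e:calc} and Khintchine's inequality,
\[
\Big\|\Big(\sum_{N=1,2,4,\dots}|\psi_N(L)Tx_0|^2\Big)^{1/2}\Big\|_p\le C\|x_0\|_p.
\]
Hence $\psi_N(L)Tx_0\to0$ a.s.\ along the powers of $2$. Since $BAB=T$ on the range of $B$, we have
\[
q_n(T)x_0=\psi_N(L)Tx_0+T_rTx_0,\qquad r=\frac{N^\gamma}{1+N^\gamma}.
\]
The last term tends to $P_Sx_0$ a.s.\ by Fact~\ref{f:DS}.
\end{proof}

\begin{remark}
As $p$ increases from $1$ to $2$, the exponent $\gamma_p$ increases from the order $1$ of the gradient method to the order $2$ of FISTA; for example, $\gamma_{4/3}=5/3$. In particular, every polynomial method with Nesterov's rate can diverge a.s.\ on each $L^p$ with $p<2$. Theorem~\ref{t:price} does not decide whether the order $\gamma_p$ itself is attainable.
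\end{remark}

\section{Markovian Quadratic Minimization with an Affine Constraint}\label{s:app}

A translation, as in \cite{BBGM}, carries Theorem~\ref{t:conv} over to affine operators.

\begin{corollary}\label{c:affine}
Consider a convex problem on $X$ with solution set $S'\neq\varnothing$ and proximal gradient operator $x\mapsto BAx+v$, where $A,B$ are as in \eqref{e:setting} and $v\in X$. Let $(x_n)$ be its FISTA sequence with the parameters \eqref{e:t} and with starting point $x_0\in X$. Then $x_n\to P_{S'}x_0$ a.s., and
\begin{equation}\label{e:envelope}
\big\|\sup_n|x_n-P_{S'}x_0|\big\|\le C\,d_{S'}(x_0).
\end{equation}
\end{corollary}
\begin{proof}
The sequence $(x_n-P_{S'}x_0)$ is generated by \eqref{e:FISTA} with $T=BA$. Its starting point is orthogonal to $S'-P_{S'}x_0=\Fix T$. Apply Lemma~\ref{l:t} and Theorem~\ref{t:conv} with $w\equiv1$.
\end{proof}

We close with two problems covered by Corollary~\ref{c:affine}. In both, we assume that a solution exists; no closed range condition is needed.

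\begin{example}[additive regression]
Let $U_1,U_2$ be the subspaces of functions measurable with respect to two sub-$\sigma$-algebras, and let $y\in X$. Finding the best approximation of $y$ by a sum $u_1+u_2$, with $u_i\in U_i$, amounts to minimizing $\frac12d_{U_1}^2$ over $y+U_2$. The proximal gradient operator is $x\mapsto P_{U_2}P_{U_1}x+y-P_{U_2}y$, and both projectors are conditional expectations. Thus these accelerated alternating affine projections converge almost surely.
\end{example}

\begin{example}[harmonic inpainting]
Let $k\ge0$ be a symmetric measurable kernel with $\int k(\omega,\cdot)\,d\PP\le\frac12$ for all $\omega$, let $D\in\mathcal F$, and let $y\in X$. Consider the problem
\[
\text{minimize }\ \tfrac14\iint k(\omega,\omega')\big(x(\omega)-x(\omega')\big)^2\,d\PP(\omega)\,d\PP(\omega')\quad\text{subject to }x=y\text{ on }D.
\]
The gradient step $A$ is monotone and symmetric sub-Markov, and $B$ is multiplication by $\one_{\Omega\setminus D}$. Hence FISTA converges at almost every point. The estimate \eqref{e:envelope} is informative even on a finite graph: the total mass of the vertices at which the error \emph{ever} exceeds $t$ is at most $Cd_{S'}^2(x_0)/t^2$, with $C$ independent of the graph.
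\end{example}

\end{document}
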